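\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\calT}{\mathcal{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\F}{\mathbf{F}\,}
\newcommand{\G}{\mathbf{G}\,}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Btilde}{\widetilde{B}}
\newcommand{\ud}{\,\mathrm{d}}

\title{A Short Proof of the Decisiveness Criterion\\
and its Application to Hybrid Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In~\cite{BBRRV20}, Bouyer et al.\ proved that a stochastic transition system
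is decisive with respect to a measurable set $B$ whenever it has an attractor
on which the probability of reaching $B$ is, at each state, either zero or at
least a fixed $p>0$. Their proof relies on L\'evy's zero-one law.

First, we prove this criterion, under its original hypotheses, by applying
one classical inequality twice. The inequality itself is a short induction,
and no martingale, conditional expectation or stopping time is involved. The
method also recovers their lemma on repeated visits and the more general
criterion of their journal version. Second, we show directly, without
constructing an attractor, that stochastic hybrid systems with a strong reset
on every cycle are decisive with respect to every measurable set.
\end{abstract}

\section{Introduction}

\paragraph{Decisive systems.}
A stochastic transition system (STS) is a Markov chain on an arbitrary
measurable space. It is \emph{decisive} with respect to a set $B$ if almost
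every run enters $B$ or the set $\Btilde$ of states from which $B$ is reached
with probability zero. The notion is due to Abdulla et al.~\cite{ABM07} for
countable chains and to Bertrand et al.~\cite{BBBC18} for STSs. It ensures
that the natural lower and upper approximations of the probability of
reaching $B$ have the same limit.

The main criterion of Bouyer, Brihaye, Randour, Rivi\`ere and
Vandenhove~\cite[Proposition~2.8]{BBRRV20} derives decisiveness from two
assumptions. Some set $A$ is reached almost surely from everywhere, and $B$ is
reached with probability at least $p>0$ from every state of
$A\setminus\Btilde$. No bound is assumed on the number of steps needed to
collect this probability. Removing such a bound had been left open
in~\cite{BBBC18}.

\paragraph{Goals.}
We look for a proof of this criterion that uses as little as possible. The
proof in~\cite{BBRRV20} follows individual runs. It shows that they visit $A$
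infinitely often, splits them according to whether they enter $\Btilde$, and
handles those that do not with a lemma deduced from L\'evy's zero-one law. We
dispense with all three steps.

\paragraph{Methods and contributions.}
Write $h_C(s)$ for the probability of reaching a set $C$ from a state $s$. Our
only tool is the following inequality (Lemma~\ref{lem:min}): if a non-negative
function $f$ does not increase on average in one step, and $f\ge c$ on $C$,
then $f\ge c\,h_C$ everywhere. Take $p\le1$ and $h=h_{B\cup\Btilde}$. Applying
the inequality to $h$, and then to $h-p$, gives
\[
  h\ \ge\ p\,h_A\ =\ p
  \qquad\text{and}\qquad
  h-p\ \ge\ (1-p)\,h .
\]
The second relation says that $h=1$, which is decisiveness. This is the
\textbf{whole proof of the criterion} (Proposition~\ref{prop:main}).

The rest of the article checks that nothing is lost by this shortcut. In
Section~\ref{sec:general}, we recover the \textbf{lemma on repeated visits}
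of~\cite{BBRRV20} and the \textbf{generalized criterion} of the journal
version~\cite{BBRRV22}, where $A$ is replaced by countably many finite
sequences of sets. In Section~\ref{sec:shs}, we reprove that
\textbf{cycle-reset stochastic hybrid systems are decisive}. We do not revisit
the results of~\cite{BBRRV20} on abstractions and decidability.

\paragraph{Related work.}
The results above are known and the ingredients are classical. Our
contribution is the route between them.

Lemma~\ref{lem:min} is the minimality of hitting probabilities among
superharmonic functions, a basic fact of potential
theory~\cite[Chapter~2]{Rev84}. The closest earlier argument is the zero-one
law for probabilistic termination, which goes back to Hart, Sharir and
Pnueli~\cite{HSP83}: a termination probability that is bounded away from zero
equals one. The second half of our proof establishes this law for STSs, and
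the idea of cancelling the factor $p$ comes from the proof of McIver and
Morgan~\cite[Section~2.6]{MM05}. What we observe is that the inequality behind
this law also eliminates the attractor, so that the criterion needs no
analysis of infinitely many visits.

The lemma on repeated visits is a form of a theorem from the recurrence theory
of Doeblin, Chung and Orey~\cite{Chu64,Ore71};
see~\cite[Theorem~4.2.6]{DMPS18}. It is usually obtained from an almost-sure
zero-one limit, as in the recent account of Abate et
al.~\cite[Lemma~3.2 and Theorem~3.4]{AGIR26}. One can trade that limit for the
strong Markov property at late visits to $A$, an approach that we regard as
folklore. The proofs below use neither.

\paragraph{Notations.}
For a measurable space $(S,\Sigma)$ and $C\in\Sigma$, we write $C^c$ for the
complement of $C$, $\ind_C$ for its indicator function, and $\Dist(C)$ for the
set of probability distributions on $S$ that give mass $1$ to $C$. The Dirac
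distribution at $s$ is $\delta_s$. Inequalities between functions are meant at
every state.

\section{The Decisiveness Criterion}
\label{sec:sts}

We fix the vocabulary in Section~\ref{sec:defs} and prove the criterion in
Section~\ref{sec:proof}. Section~\ref{sec:general} treats its variants and is
not used elsewhere.

\subsection{Stochastic Transition Systems and Reachability}
\label{sec:defs}

\begin{definition}[Stochastic transition system]
An \emph{STS} is a triple $\calT=(S,\Sigma,\kappa)$, where $(S,\Sigma)$ is a
measurable space and $\kappa$ is a Markov kernel on it: each $\kappa(s,\cdot)$
is a probability distribution, and each $\kappa(\cdot,C)$ is measurable.
\end{definition}

We fix an STS $\calT$. For a bounded measurable $f\colon S\to\mathbb{R}$, let
$\kappa f(s)=\int f(t)\,\kappa(s,\mathrm{d}t)$. The operator $\kappa$ is
linear and monotone, and it fixes constants.

\paragraph{Runs.}
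A \emph{run} is a sequence $s_0s_1\ldots$ of states. For $\mu\in\Dist(S)$, the
probability measure $\Prob_\mu$ on runs is defined by its values on cylinders,
\[
  \Prob_\mu(s_0\in C_0,\ldots,s_n\in C_n)
  =\int_{C_0}\mu(\mathrm{d}s_0)\int_{C_1}\kappa(s_0,\mathrm{d}s_1)\cdots
   \int_{C_n}\kappa(s_{n-1},\mathrm{d}s_n).
\]
We abbreviate $\Prob_{\delta_s}$ to $\Prob_s$, and use LTL notation for
events. A set $C\in\Sigma$ stands for the event $s_0\in C$. The events
$\X\psi$, $\F\psi$ and $\G\psi$ say that $\psi$ holds of the suffix
$s_1s_2\ldots$, of some suffix, and of all suffixes, respectively.

For every event $\psi$, the map $s\mapsto\Prob_s(\psi)$ is measurable, and
\begin{align}
  \Prob_\mu(\psi)&=\int\Prob_s(\psi)\,\mu(\mathrm{d}s),\label{eq:mix}\\
  \Prob_s(C\wedge\X\psi)&=\ind_C(s)\int\Prob_t(\psi)\,\kappa(s,\mathrm{d}t).
  \label{eq:step}
\end{align}
These facts restate the definition when $\psi$ is a cylinder, and they extend
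to all events by the $\pi$-$\lambda$ theorem.

\paragraph{Reachability functions.}
For $C\in\Sigma$, let $h_C(s)=\Prob_s(\F C)$, and let $h_{C,n}(s)$ be the
probability from $s$ that one of $s_0,\ldots,s_{n-1}$ lies in $C$. Then
$h_{C,0}=0$, and $h_{C,n}$ increases pointwise to $h_C$. By~\eqref{eq:step},
\begin{equation}\label{eq:rec}
  h_{C,n+1}=\ind_C+\ind_{C^c}\,\kappa h_{C,n}
  \qquad\text{and}\qquad
  h_C=\ind_C+\ind_{C^c}\,\kappa h_C .
\end{equation}

\begin{definition}[Attractor, decisiveness]
A set $A\in\Sigma$ is an \emph{attractor} if $\Prob_\mu(\F A)=1$ for all
$\mu\in\Dist(S)$. The \emph{avoid-set} of $B\in\Sigma$ is the measurable set
$\Btilde=\{s\mid h_B(s)=0\}$. The STS $\calT$ is \emph{decisive w.r.t.\ $B$}
if $\Prob_\mu(\F B\vee\F\Btilde)=1$ for all $\mu\in\Dist(S)$.
\end{definition}

By~\eqref{eq:mix}, being an attractor means that $h_A=1$, and decisiveness
means that $h_{B\cup\Btilde}=1$.

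\subsection{A Short Proof of the Criterion}
\label{sec:proof}

Call a bounded measurable function $f$ \emph{superharmonic} if $f\ge0$ and
$f\ge\kappa f$. Every $h_C$ is superharmonic, by~\eqref{eq:rec} and because
$\kappa h_C\le1$.

\begin{lemma}[Minimality]\label{lem:min}
Let $f$ be superharmonic, $C\in\Sigma$ and $c\ge0$. If $f\ge c$ on $C$, then
$f\ge c\,h_C$ on $S$.
\end{lemma}

\begin{proof}
We have $f\ge0=c\,h_{C,0}$. Suppose that $f\ge c\,h_{C,n}$. On $C$, we have
$f\ge c=c\,h_{C,n+1}$. Outside $C$, we have
$f\ge\kappa f\ge c\,\kappa h_{C,n}=c\,h_{C,n+1}$. So $f\ge c\,h_{C,n}$ for all
$n$, and we let $n\to\infty$.
\end{proof}

We can now prove~\cite[Proposition~2.8]{BBRRV20}.

\begin{proposition}[Decisiveness criterion]\label{prop:main}
Let $B\in\Sigma$, let $A\in\Sigma$ be an attractor, and let
$A'=A\setminus\Btilde$. If there is $p>0$ such that $\Prob_\nu(\F B)\ge p$ for
all $\nu\in\Dist(A')$, then $\calT$ is decisive w.r.t.\ $B$.
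\end{proposition}

\begin{proof}
We may assume that $p\le1$. Let $h=h_{B\cup\Btilde}$.

\emph{Step 1.} On $\Btilde$ we have $h=1$. On $A'$ we have $h\ge h_B\ge p$, by
the hypothesis for Dirac distributions. So $h\ge p$ on $A$, and
Lemma~\ref{lem:min} gives
\[
  h\ \ge\ p\,h_A\ =\ p .
\]

\emph{Step 2.} The function $h-p$ is therefore non-negative, hence
superharmonic. It equals $1-p$ on $B\cup\Btilde$, so Lemma~\ref{lem:min} gives
\[
  h-p\ \ge\ (1-p)\,h .
\]
That is, $ph\ge p$. Since $p>0$, we get $h=1$.
\end{proof}

Informally, Step~1 spreads the lower bound from the attractor to the whole
state space, and Step~2 raises it to $1$. The only limit is the pointwise one
in Lemma~\ref{lem:min}, which is why it does not matter how long the system
takes to reach $B$.

Step~2 uses nothing but the bound $h\ge p>0$. It thus proves the non-trivial
direction of the following form of the zero-one law.

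\begin{corollary}\label{cor:iff}
The STS $\calT$ is decisive w.r.t.\ $B\in\Sigma$ if and only if
$\inf_{s\in S}h_{B\cup\Btilde}(s)>0$.
\end{corollary}

\subsection{Repeated Visits and Generalized Attractors}
\label{sec:general}

Our proof bypasses~\cite[Lemma~2.7]{BBRRV20}. To recover that statement too,
we adapt Step~2.

\begin{lemma}\label{lem:tail}
Let $B\in\Sigma$ and let $\psi$ be an event with $\X\psi=\psi$. If there is
$c>0$ such that $h_B(s)\ge c\,\Prob_s(\psi)$ for all $s\in S$, then
$\Prob_\mu(\G B^c\wedge\psi)=0$ for all $\mu\in\Dist(S)$.
\end{lemma}

\begin{proof}
Let $g(s)=\Prob_s(\G B^c\wedge\psi)$ and $q=\sup g$. By~\eqref{eq:step}, we
have $g=\ind_{B^c}\,\kappa g$. So $q-g$ is superharmonic and equals $q$ on
$B$. Lemma~\ref{lem:min} gives
\[
  q-g\ \ge\ q\,h_B\ \ge\ qc\,g .
\]
Taking the supremum in $(1+qc)\,g\le q$ yields $(1+qc)\,q\le q$. Hence $q=0$,
and we conclude by~\eqref{eq:mix}.
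\end{proof}

\begin{corollary}[{\cite[Lemma~2.7]{BBRRV20}}]\label{cor:visits}
Let $A,B\in\Sigma$ and $p>0$. If $\Prob_\nu(\F B)\ge p$ for all
$\nu\in\Dist(A)$, then $\Prob_\mu(\G B^c\wedge\G\F A)=0$ for all
$\mu\in\Dist(S)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:min} gives $h_B(s)\ge p\,h_A(s)\ge p\,\Prob_s(\G\F A)$. Apply
Lemma~\ref{lem:tail} with $\psi=\G\F A$.
\end{proof}

\paragraph{Sequences of sets.}
The journal version replaces $A$ by a sequence $\calA=(A_0,\ldots,A_n)$ of
measurable sets. Let $\phi_\calA$ be the event that $s_i\in A_i$ for all
$0\le i\le n$. The distribution $\nu_\calA$ is defined when
$\Prob_\nu(\phi_\calA)>0$, and it is then the law of $s_n$ under $\Prob_\nu$
given $\phi_\calA$.

\begin{lemma}[{\cite[Lemma~3]{BBRRV22}}]\label{lem:seq}
Let $B\in\Sigma$ and $p>0$. If $\Prob_{\nu_\calA}(\F B)\ge p$ whenever
$\nu_\calA$ is defined, then $\Prob_\mu(\G B^c\wedge\G\F\phi_\calA)=0$ for all
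$\mu\in\Dist(S)$.
\end{lemma}

\begin{proof}
The case $n=0$ is Corollary~\ref{cor:visits}. For $n\ge1$, we repeat the
induction of Lemma~\ref{lem:min} in blocks of $n$ steps. Set
\[
  Kf=\ind_{A_0}\,\kappa\bigl(\ind_{A_1}\cdots\kappa(\ind_{A_n}f)\bigr)
  \qquad\text{and}\qquad K'=\kappa^n-K .
\]
Then $Kf(s)$ and $K'f(s)$ are the integrals of $f(s_n)$ under $\Prob_s$ over
$\phi_\calA$ and over its complement. In particular, $K'$ is monotone, and the
hypothesis for Dirac distributions gives $Kh_B\ge p\,K1$.

Let $w_k(s)=\Prob_s(\bigvee_{0\le i<k}\X^{in}\phi_\calA)$. We have $w_0=0$,
and iterating~\eqref{eq:step} gives $w_{k+1}=K1+K'w_k$. If $h_B\ge p\,w_k$,
then
\[
  h_B\ \ge\ \kappa^nh_B\ =\ Kh_B+K'h_B\ \ge\ p\,K1+p\,K'w_k\ =\ p\,w_{k+1}.
\]
Hence $h_B\ge p\,w$, where $w(s)=\Prob_s(W)$ and
$W=\bigvee_{i\ge0}\X^{in}\phi_\calA$. Since
$\F\phi_\calA=\bigvee_{0\le r<n}\X^rW$, we obtain
\[
  p\,\Prob_s(\G\F\phi_\calA)\ \le\ \sum_{r=0}^{n-1}p\,\kappa^rw(s)
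  \ \le\ \sum_{r=0}^{n-1}\kappa^rh_B(s)\ \le\ n\,h_B(s).
\]
Lemma~\ref{lem:tail} applies with $\psi=\G\F\phi_\calA$ and $c=p/n$.
\end{proof}

\begin{proposition}[{Generalized criterion~\cite[Proposition~4]{BBRRV22}}]
Let $B\in\Sigma$ and $p>0$. Let $(\calA_j)_j$ be a finite or countable family
of finite sequences of measurable sets, such that
$\Prob_\nu(\bigvee_j\G\F\phi_{\calA_j})=1$ for all $\nu\in\Dist(S)$. Suppose
that every distribution $\lambda$ of the form $\nu_{\calA_j}$ satisfies either
$\lambda(\Btilde)=1$ or $\Prob_{\lambda^*}(\F B)\ge p$, where $\lambda^*$ is
$\lambda$ conditioned on $\Btilde^c$. Then $\calT$ is decisive w.r.t.\ $B$.
\end{proposition}

\begin{proof}
We may assume that $p\le1$. Let $D=B\cup\Btilde$. Every such $\lambda$
satisfies $\Prob_\lambda(\F D)\ge\lambda(\Btilde)+p\,\lambda(\Btilde^c)\ge p$.
By Lemma~\ref{lem:seq} with target $D$, each event
$\G D^c\wedge\G\F\phi_{\calA_j}$ is null for every $\Prob_\mu$. These
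countably many events cover $\G D^c$ up to a null set.
\end{proof}

\section{Application to Cycle-Reset Hybrid Systems}
\label{sec:shs}

We recall only the features of the model of~\cite[Section~3]{BBRRV20} that we
need. A \emph{stochastic hybrid system} (SHS) has a finite graph of locations
$L$ and edges $E$, and its state space is $L\times\mathbb{R}^d$. Each edge $e$
has a guard $\mathcal{G}(e)\subseteq\mathbb{R}^d$ and a target location
$\ell_e$.

A step from $s=(\ell,v)$ has three stages. A delay $\tau$ is drawn from a
distribution $\mu_s$, and the flow moves $v$ to $v_\tau$. An edge $e$ leaving
$\ell$, with $v_\tau\in\mathcal{G}(e)$, is drawn from a distribution
$\theta_{s+\tau}$; the model requires such an edge to be available for
$\mu_s$-almost every $\tau$. A new valuation is then drawn from a distribution
$\eta_e(v_\tau)$. The SHS is identified with the STS whose kernel is given by
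\begin{equation}\label{eq:shs}
  \kappa f(s)=\int\sum_{e\text{ leaving }\ell}\theta_{s+\tau}(e)
  \left(\int f(\ell_e,\cdot)\ud\eta_e(v_\tau)\right)\ud\mu_s(\tau).
\end{equation}

An SHS is \emph{cycle-reset} if every simple cycle of its graph contains a
\emph{strongly reset} edge. For such an edge $e$, the distribution $\eta_e(v)$
is the same distribution $\eta_e^*$ for all $v\in\mathcal{G}(e)$.

\begin{proposition}[{\cite[Proposition~3.9]{BBRRV20}}]
A cycle-reset SHS is decisive w.r.t.\ every measurable set $B$.
\end{proposition}

\begin{proof}
The function $h=h_{B\cup\Btilde}$ is positive everywhere: it equals $1$ on
$\Btilde$, and is at least $h_B>0$ elsewhere. So
$\int h(\ell_e,\cdot)\ud\eta_e^*>0$ for every strongly reset edge $e$. Choose
$p>0$ below these finitely many numbers.

The remaining edges form an acyclic graph. We show that $h(\ell,\cdot)\ge p$,
by induction on the length of the longest path from $\ell$ in that graph.
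In~\eqref{eq:shs} with $f=h$, every inner integral of positive weight is at
least $p$. This holds by the choice of $p$ if $e$ is strongly reset, and by
the induction hypothesis otherwise. Therefore $h(s)\ge\kappa h(s)\ge p$, and
Corollary~\ref{cor:iff} applies.
\end{proof}

The original proof of this result needs generalized
attractors~\cite{BBRRV22}. Here, Corollary~\ref{cor:iff} is enough.

\section{Conclusion}

\paragraph{Summary.}
The decisiveness criterion of~\cite{BBRRV20} follows from two applications of
the minimality of reachability probabilities. The first makes the lower bound
$p$ hold at every state, and the second turns it into $1$. The same method
yields the lemma on repeated visits, the generalized criterion
of~\cite{BBRRV22}, and the decisiveness of cycle-reset SHSs.

\paragraph{Possible extensions.}
Corollary~\ref{cor:iff} may be useful for other models in which a uniform
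lower bound on $h_{B\cup\Btilde}$ is easier to find than an attractor. Our
argument gives no bound on the time needed to reach $B\cup\Btilde$. Such
bounds require further assumptions, and are studied for countable chains by
Faure, Finkel and Ye~\cite{FFY26}.

\end{document}
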